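\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof}. Given in Appendix \ref{#1}.\medskip}

\begin{document}

\title{\bfseries Optimal testing and estimation of LRD for functional time series in manifolds: symmetry and the first Betti number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample size needed to detect long range dependence (LRD) in a Gaussian functional time series, invariant under a group of isometries, is determined on every compact connected Riemannian manifold. For memory of strength $\rho$ in an unknown direction of spatial frequency at most $\Lambda$, it has order $(\Lambda^{k}+b_{1}\log\Lambda)\rho^{-2-1/s}$. Here $k$ is the dimension of the orbit space, $b_{1}$ is the first Betti number of the manifold, and $s$ is the regularity of the short memory factor. Estimation of the LRD operator in the operator norm requires the same order. Hence, both problems can be solved over all spatial scales at once if and only if the group is transitive and the fundamental group is finite. In that case the rate is that of one scalar series. In every other case the LRD operator has no consistent estimator. For connected transitive groups with $b_{1}\geq1$, the exact asymptotic detection threshold is obtained, and it depends on the manifold only through $b_{1}$. The rate optimal estimator is the logarithm of a Gaussian optimal transport map between two time scales. It covers the whole stationary range, and needs neither spectral gaps nor commutation of the long and short memory factors.
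\end{abstract}

\noindent\textbf{MSC2020 subject classifications:}

\noindent{\em Primary.} 62M15, 62R10, 62C20\qquad {\em Secondary.} 60G60, 58J50

\section{Introduction}

Temperature fields, ocean surface records and other planetary data sets are sequences of random functions on a sphere. Directional and orientation data lead in the same way to circles, tori and rotation groups. In such data, persistence in time may be present at some spatial scales and absent at others, and the relevant scales are seldom known beforehand. This paper studies how long a record must be in order to find that persistence, and how the answer depends on the manifold.

Under short range dependence (SRD), the spectral theory of functional time series is developed in \cite{PT}. Spherical autoregressions are estimated in \cite{CM} after truncation of the harmonic expansion. For LRD curve series, the subspace with the strongest memory is estimated in \cite{LRS}, and a single memory parameter for object--valued series is estimated in \cite{SXS}. A description by means of an LRD operator $\A$ is given in \cite{RM} (see also \cite{DR}), with consistent estimation in parametric families. It is transferred to manifolds in \cite{ORM}, where SRD and LRD may occur at different scales. Noncentral limit theory is obtained in \cite{DRZ}. For one scalar series, the minimax rate for the memory parameter is $T^{-s/(2s+1)}$ (see \cite{GRS}).

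The closest work is that of Ruiz-Medina and Crujeiras \cite{RMC}, continued for discrete observations in \cite{RMC2}. They propose a periodogram test for invariant series on two--point homogeneous spaces, with $\A$ left nonparametric. Their consistency theorem concerns a fixed alternative in which \emph{every} eigenvalue of $\A$ lies in $(1/4,1/2)$, so that memory is visible at each scale. They point out that values above $1/2$ call for other tools. Their work leaves open whether memory confined to unknown scales can be detected with guaranteed power, whether $\A$ can be recovered, and what the geometry contributes.

We answer these questions for every compact connected Riemannian manifold $\MM$ and every closed group $G$ of isometries. Theorem \ref{main} shows that
\begin{equation}\label{law}
T\ \asymp\ \left(\Lambda^{\dim(\MM/G)}+b_{1}(\MM)\log\Lambda\right)\rho^{-2-1/s}
\end{equation}
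observations are necessary and sufficient to detect memory $\rho$ up to spatial frequency $\Lambda$. The same holds for estimating $\A$ with operator norm error below $\rho/2$. Letting $\Lambda\to\infty$ gives a topological criterion (Corollary \ref{dich}). On spheres of dimension at least two, and on all homogeneous manifolds with finite fundamental group, infinitely many unrelated memory parameters are estimated simultaneously at the scalar rate, without truncation or logarithmic loss. On every other manifold, including the circle, $\A$ has no consistent estimator. Theorem \ref{exact} gives the exact constant for detection in the logarithmic case. It is proportional to $b_{1}(\MM)$, and involves neither the dimension nor the metric. We know of no published minimax bounds for these two functional problems.

Several ingredients come from earlier work. Group averaging of covariance matrices, with bounds in terms of dimensions and multiplicities of representations, is studied for finite groups and independent data in \cite{SC} and \cite{STW}. For functional data, see \cite{Ne}. The use of the $2n+1$ spherical coefficients of degree $n$ as replicates is standard (see \cite{MP}). Comparison of filtered variances across time scales is the principle of wavelet estimators of memory (see \cite{AV}; \cite{AD}). The transport map we use is the matrix geometric mean (see \cite{Bh}; \cite{MPZ}). The lower bounds use truncated second moments of mixtures (see \cite{IS}), and the optimal window is found by the optimal recovery method (see \cite{Do}; \cite{LT}).

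The paper is organized as follows. Sections \ref{back} and \ref{ht} introduce the setting and an index $\kappa$ of the group action. Section \ref{geo} computes this index. Section \ref{bias} gives relative error bounds for filtered covariance operators. The test, the estimator and their optimality are presented in Section \ref{test}. Sections \ref{ex} and \ref{fin} contain examples and comments. All proofs are collected in the Appendix.

\subsection{Background}\label{back}

Let $\MM$ be a compact connected Riemannian manifold of positive dimension without boundary, with Laplace--Beltrami operator $\Delta\geq0$ and first Betti number $b_{1}$. Let $G$ be a closed group of isometries, with Haar probability measure $dg$, acting on the real space $L^{2}(\MM)$ by orthogonal operators $U_{g}$. An operator is \emph{invariant} if it commutes with every $U_{g}$. Write $k=\dim(\MM/G)$ for the smallest codimension of an orbit. Thus $k=0$ means that $G$ is transitive.

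For $2\leq\Lambda\leq\infty$, let $\HH=\HH_{\Lambda}$ be the closed span of the eigenfunctions of $\Delta$ with eigenvalue at most $\Lambda^{2}$, so that $\HH_{\infty}=L^{2}(\MM)$. Decompose $\HH=\bigoplus_{\sigma}\HH^{\sigma}$, where $\HH^{\sigma}$ is the sum of $m_{\sigma}=m_{\sigma}(\Lambda)\geq1$ copies of a real irreducible representation $E_{\sigma}$ of dimension $d_{\sigma}$, and the $E_{\sigma}$ are inequivalent. Invariant operators preserve each $\HH^{\sigma}$. Define
\begin{equation}\label{kappa}
\kappa=\kappa(\Lambda)=\inf\Big\{c>0:\ \sum_{\sigma}\exp(m_{\sigma}-c\,d_{\sigma})\leq1\Big\},\qquad\inf\emptyset=\infty .
\end{equation}
Since $\HH$ contains the constants, $\kappa\geq1$. By monotone convergence, $\kappa(\Lambda)\uparrow\kappa(\infty)$. If $\kappa<\infty$, the sum at $c=\kappa$ is at most one, and so $m_{\sigma}\leq\kappa d_{\sigma}$. If $\Lambda<\infty$, this sum equals one.

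We observe $X_{0},\dots,X_{T-1}$ from a zero--mean stationary Gaussian sequence in $\HH$, with invariant spectral density operators $\F_{\omega}$, $\omega\in[-\pi,\pi]$. For $v\in\HH$, the series $\ip{X_{t}}{v}$ has spectral density $f_{v}(\omega)=\ip{\F_{\omega}v}{v}$. Operator inequalities are understood in the sense of Hermitian forms on the complexification. The operator and Hilbert--Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_{2}$.

\subsection{Hypothesis testing}\label{ht}

Fix $s,L>0$ and $K\geq1$. For $0\leq\alpha<1$, let $\mathcal{D}(\alpha)$ be the class of functions
\[
f(\omega)=c\,|\omega|^{-\alpha}e^{u(\omega)},\qquad c>0,\quad|u(\omega)|\leq L|\omega|^{s},\quad\omega\in[-\pi,\pi],
\]
a class of the type used in \cite{GRS}. Its operator version is the following.

\medskip
\noindent\emph{Assumption I}. There are real invariant self--adjoint operators $\A$ and $\M$, with $0\leq\A\leq I$, and with $\M$ positive, injective and of trace class, such that
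\begin{gather}
\F_{\omega}=|\omega|^{-\A/2}\M_{\omega}|\omega|^{-\A/2},\qquad e^{-L|\omega|^{s}}\M\leq\M_{\omega}\leq e^{L|\omega|^{s}}\M,\label{model}\\
|\ip{\M\A v}{v}|\leq K\ip{\M v}{v},\qquad v\in\HH .\label{comp}
\end{gather}

No rate of decay is imposed on the eigenvalues of $\M$. Condition (\ref{comp}) holds with $K=1$ when $\A$ and $\M$ commute, as in \cite{RMC}. It also holds for some $K$ when $\M=(I+\Delta)^{-\nu}$ and $\A$ is multiplication by a smooth memory function, since such multipliers are bounded on Sobolev spaces. Multifractionally integrated spherical ARMA models satisfy (\ref{model}) with $s=2$, provided that their roots stay uniformly away from the unit circle.

For $0<\rho<1$, we test
\begin{align*}
H_{0}&:\ \text{Assumption I holds with }\A=0,\\
H_{1}(\rho)&:\ f_{v}\in\mathcal{D}(\alpha)\text{ for some }v\in\HH\text{ and some }\alpha\in[\rho,1).
\end{align*}
The alternative does not require Assumption I, and the direction $v$ may carry an arbitrarily small share of the variance. Projection of an $L^{2}(\MM)$--valued series into $\HH_{\Lambda}$ preserves $H_{0}$. It preserves $H_{1}(\rho)$ when $v\in\HH_{\Lambda}$.

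The \emph{risk} of a test is the sum of the suprema of its two error probabilities. Fix $\eta\in(0,1)$. Let $T_{\rm test}(\rho,\Lambda)$ be the least $T$ for which some test has risk at most $\eta$. Let $T_{\rm est}(\rho,\Lambda)$ be the least $T$ for which some estimator satisfies $P(\|\widehat{\A}-\A\|\geq\rho/2)\leq\eta/2$ under every law obeying Assumption I. These numbers are infinite if no such $T$ exists.

\section{Preliminary results on the group action}\label{geo}

We use the equivariant Weyl law of \cite{Don} and \cite{BH} in the following form. For a closed group of isometries with orbit space of dimension $k$, the space of invariant functions in $\HH_{\Lambda}$ has dimension
\begin{equation}\label{weyl}
m_{\mathbf 1}(\Lambda)\asymp\Lambda^{k},\qquad2\leq\Lambda<\infty .
\end{equation}
In this section, constants depend only on $\MM$ and $G$. The first lemma bounds all multiplicities uniformly. For $k=0$ it is the classical consequence of Frobenius reciprocity.

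\begin{lemma}\label{mult}
For every $\sigma$ and $2\leq\Lambda<\infty$, $m_{\sigma}(\Lambda)\leq C\Lambda^{k}d_{\sigma}$. If $k=0$, then $m_{\sigma}(\infty)\leq d_{\sigma}$.
\end{lemma}
\seeapp{pmult}

\begin{theorem}\label{geom}
For $2\leq\Lambda<\infty$, $\kappa(\Lambda)\asymp\Lambda^{k}+b_{1}\log\Lambda$. If $G$ is connected and transitive, then
\begin{equation}\label{betti}
\kappa(\Lambda)=\tfrac12\,b_{1}\log\Lambda+\mathcal{O}(1).
\end{equation}
Moreover, $\kappa(\infty)<\infty$ if and only if $G$ is transitive and $\pi_{1}(\MM)$ is finite.
\end{theorem}
\seeapp{pgeom}

\section{Bias and deviation bounds under LRD}\label{bias}

Fix a nonzero real $\phi\in C_{c}^{\infty}(0,1)$, and put $q=\lceil K/2\rceil$. For an integer time scale $\ell\geq1$, define
\[
Y_{j}^{(\ell)}=\nabla^{q}\Big[\ell^{-1/2}\sum_{t=0}^{\ell-1}\phi(t/\ell)X_{j\ell+t}\Big],
\]
where $\nabla$ is the backward difference in $j$. The sample provides $N=\lfloor T/\ell\rfloor-q$ consecutive values. Their group averaged covariance operator is
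\begin{equation}\label{hv}
\hV_{\ell}=\frac1N\sum_{j}\int_{G}\big(U_{g}Y_{j}^{(\ell)}\big)\otimes\big(U_{g}Y_{j}^{(\ell)}\big)\,dg .
\end{equation}
Put $w(x)=|2\sin(x/2)|^{2q}|\widehat{\phi}(x)|^{2}$, where $\widehat{\phi}(x)=\int\phi(t)e^{-itx}dt$. In this section, constants depend only on $s,L,K$ and $\phi$.

\begin{lemma}\label{filter}
Let $p$ be a positive $C^{1}$ function on $(0,\infty)$ with $|xp'(x)|\leq Kp(x)$. Assume that $|\log(f_{v}(\omega)/p(|\omega|))|\leq L|\omega|^{s}$, and put $\nu_{\ell}=\int_{\mathbb R}w(x)p(|x|/\ell)dx$. Then
\[
\big|\operatorname{Var}\ip{Y_{j}^{(\ell)}}{v}-\nu_{\ell}\big|\leq C\ell^{-s}\nu_{\ell},
\]
and the spectral density of $\{\ip{Y_{j}^{(\ell)}}{v},\ j\in\mathbb Z\}$ is bounded by $C\nu_{\ell}$.
\end{lemma}
\seeapp{pfilter}

Fix a unit vector $e_{\sigma}\in E_{\sigma}$. Call $v\in\HH^{\sigma}$ \emph{elementary} if $v=Je_{\sigma}$ for a linear isometry $J:E_{\sigma}\to\HH^{\sigma}$ commuting with $G$. The next lemma reduces operator inequalities to a number of elementary vectors that does not depend on $d_{\sigma}$.

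\begin{lemma}\label{net}
(i) If $v=Je_{\sigma}$ is elementary, then $\int_{G}\ip{U_{g}y}{v}^{2}dg=\|J^{*}y\|^{2}/d_{\sigma}$ for all $y\in\HH$, and $J^{*}\F_{\omega}J\leq2f_{v}(\omega)I$.

(ii) Let $m_{\sigma}<\infty$ and $0<\varepsilon<1/2$, and let $V$ be invariant and positive definite on $\HH^{\sigma}$. There is a set $\mathcal N$ of at most $(3/\varepsilon)^{4m_{\sigma}}$ elementary vectors such that every invariant self--adjoint $B$ satisfies
\[
\sup_{0\neq v\in\HH^{\sigma}}\frac{|\ip{Bv}{v}|}{\ip{Vv}{v}}\leq\frac1{1-2\varepsilon}\,\max_{v\in\mathcal N}\frac{|\ip{Bv}{v}|}{\ip{Vv}{v}} .
\]
\end{lemma}
\seeapp{pnet}

Under Assumption I, let $\V_{\ell}=\int_{\mathbb R}w(x)|x/\ell|^{-\A/2}\M|x/\ell|^{-\A/2}dx$. These operators obey the exact scaling relation
\begin{equation}\label{scal}
\V_{2\ell}=2^{\A/2}\,\V_{\ell}\,2^{\A/2}.
\end{equation}
For $z>0$ and a sufficiently large constant $C_{0}=C_{0}(s,L,K,\phi)$, put
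\begin{equation}\label{delta}
\delta=C_{0}\Big(\ell^{-s}+\sqrt{\ell(\kappa+z)/T}\Big).
\end{equation}

\begin{proposition}\label{dev}
Assume that $\delta\leq1$.

(i) Under Assumption I, with probability at least $1-4e^{-z}$,
\[
e^{-\delta}\V_{l}\leq\hV_{l}\leq e^{\delta}\V_{l},\qquad l=\ell,\,2\ell .
\]

(ii) If $f_{v}\in\mathcal D(\alpha)$, there is $c_{v}>0$ such that, with probability at least $1-4e^{-z}$,
\[
e^{-\delta}c_{v}l^{\alpha}\leq\ip{\hV_{l}v}{v}\leq e^{\delta}c_{v}l^{\alpha},\qquad l=\ell,\,2\ell .
\]
\end{proposition}
\seeapp{pdev}

\section{An optimal test and estimator for LRD on $\MM$}\label{test}

The test statistic measures the largest growth of variance between two time scales, over all directions:
\[
\mathcal S_{\ell}=\inf\big\{a\in\mathbb R:\ \hV_{2\ell}\leq2^{a}\,\hV_{\ell}\big\}.
\]

\begin{theorem}\label{thtest}
If $\delta\leq1$, the test that rejects when $\mathcal S_{\ell}>3\delta$ has size at most $4e^{-z}$. For $\rho>6\delta$, its power is at least $1-4e^{-z}$ throughout $H_{1}(\rho)$.
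\end{theorem}
\seeapp{pupper}

By (\ref{scal}), $2^{\A/2}$ is the optimal transport map from $N(0,\V_{\ell})$ to $N(0,\V_{2\ell})$. Accordingly, when $\kappa<\infty$, define on each finite--dimensional block $\HH^{\sigma}$
\begin{equation}\label{est}
\widehat{\A}_{\ell}=2\log_{2}\Big[\hV_{\ell}^{-1/2}\big(\hV_{\ell}^{1/2}\,\hV_{2\ell}\,\hV_{\ell}^{1/2}\big)^{1/2}\,\hV_{\ell}^{-1/2}\Big].
\end{equation}
Set $\widehat{\A}_{\ell}=0$ if this does not define a bounded operator on $\HH$.

\begin{theorem}\label{thest}
Under Assumption I, if $\delta\leq1$, then $P(\|\widehat{\A}_{\ell}-\A\|>3\delta)\leq4e^{-z}$.
\end{theorem}
\seeapp{pupper}

For $T\geq\kappa+z$, the choice $\ell=\lceil(T/(\kappa+z))^{1/(2s+1)}\rceil$ gives
\begin{equation}\label{rate}
\delta\leq C\big((\kappa+z)/T\big)^{s/(2s+1)}.
\end{equation}
The main result shows that no procedure improves on this order.

\begin{theorem}\label{main}
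Let $\bar\rho<1$. For all $0<\rho\leq\bar\rho$ and $2\leq\Lambda\leq\infty$,
\[
T_{\rm test}(\rho,\Lambda)\ \asymp\ T_{\rm est}(\rho,\Lambda)\ \asymp\ \kappa(\Lambda)\,\rho^{-2-1/s},
\]
with constants depending only on $s,L,K,\eta$ and $\bar\rho$. In particular, for finite $\Lambda$ both sample sizes satisfy (\ref{law}), with constants depending also on $\MM$ and $G$.
\end{theorem}
\seeapp{pmain}

\begin{corollary}\label{dich}
Let $\HH=L^{2}(\MM)$.
\begin{itemize}
\item[(i)] If $G$ is transitive and $\pi_{1}(\MM)$ is finite, then $T^{-s/(2s+1)}$ is the minimax rate both for detecting LRD and for estimating $\A$ in the operator norm.
\item[(ii)] Otherwise, for every $T$ and $\rho<1$, the infimum of the power of any test over $H_{1}(\rho)$ is at most its size. Moreover, let $0\leq a<b<1$, and let $\widetilde{\A}_{T}$, $T\geq1$, be any estimators. There is a fixed law satisfying Assumption I, with $aI\leq\A\leq bI$, under which almost surely
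\[
\|\widetilde{\A}_{T}-\A\|\geq(b-a)/2\quad\text{for every }T .
\]
\end{itemize}
\end{corollary}
\seeapp{pdich}

In the logarithmic regime the detection threshold is sharp. Define
\begin{equation}\label{Is}
I_{s}=\min_{a\in\mathbb R}\int_{0}^{\infty}\big(|a-\log x|-x^{s}\big)_{+}^{2}\,dx\ \in(0,\infty).
\end{equation}

\begin{theorem}\label{exact}
Let $G$ be connected and transitive, and let $b_{1}\geq1$. For every $\eta\in(0,1)$, as $\rho\to0$ and $\Lambda\to\infty$ at arbitrary relative speeds,
\[
T_{\rm test}(\rho,\Lambda)=(1+o(1))\,\frac{2\pi(2L)^{1/s}}{I_{s}}\ \frac{b_{1}\log\Lambda}{\rho^{2+1/s}} .
\]
For disconnected transitive $G$, the same holds with $2\kappa(\Lambda)$ in place of $b_{1}\log\Lambda$.
\end{theorem}
\seeapp{pexact}

\subsection{Practical implementation}

On a two--point homogeneous space with its full isometry group, the blocks are the eigenspaces $\mathcal H_{n}$ of $\Delta$, each with multiplicity one. Let $\widehat v_{n}(\ell)$ be the mean square of the coefficients of the $Y_{j}^{(\ell)}$ in an orthonormal basis of $\mathcal H_{n}$. Then $\widehat{\A}_{\ell}$ has eigenvalues
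\[
\widehat\alpha(n)=\log_{2}\frac{\widehat v_{n}(2\ell)}{\widehat v_{n}(\ell)},\qquad\text{and}\qquad\mathcal S_{\ell}=\sup_{n}\widehat\alpha(n).
\]
By Theorem \ref{thest}, the intervals $\widehat\alpha(n)\pm3\delta$ cover all the eigenvalues of $\A$ simultaneously, so they also locate the scales with memory. The critical value does not involve $\M$. An unknown mean function is removed by the differencing.

\section{Examples}\label{ex}

The table gives the factor multiplying $\rho^{-2-1/s}$ in Theorem \ref{main}.

\begin{center}
\begin{tabular}{lll}
\hline
Manifold & Group & Order of $\kappa(\Lambda)$\\
\hline
Two--point homogeneous, dimension $\geq2$ & all isometries & $1$\\
$SO(3)$; $SU(n)$, $n\geq2$ & left translations & $1$\\
$\mathbb S_{1}$; flat tori; $\mathbb S_{1}\times\mathbb S_{2}$ & all isometries & $\log\Lambda$\\
$\mathbb S_{2}$ & rotations about one axis & $\Lambda$\\
Any manifold of dimension $d$ & finite & $\Lambda^{d}$\\
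\hline
\end{tabular}
\end{center}

For isotropic series on $\mathbb S_{2}$, the sum in (\ref{kappa}) is $\sum_{n\geq0}e^{1-c(2n+1)}=e/(2\sinh c)$. Hence $\kappa(\infty)=\operatorname{arsinh}(e/2)\approx1.11$, against $\kappa=1$ for a scalar series. The manifolds $\mathbb S_{1}$, $\mathbb S_{1}\times\mathbb S_{2}$ and $U(n)$ all have $b_{1}=1$. By Theorem \ref{exact}, they share the same asymptotic detection threshold under connected transitive groups.

\section{Final comments}\label{fin}

\begin{itemize}
\item[(i)] The order of the sample size has no transition at memory $1/4$ or $1/2$. The filter removes the pole at zero frequency, so square integrability of $\F_{\omega}$ is not needed.
\item[(ii)] On a homogeneous manifold, $b_{1}\geq1$ produces a fibration over a torus. Functions of the base give infinitely many scales with a bounded number of replicates each, and memory can hide among them. If $b_{1}=0$, the number of replicates grows fast enough to make the error probabilities summable over all scales.
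\item[(iii)] The testing statement of Corollary \ref{dich}(ii) concerns guaranteed power. A fixed alternative of finite frequency is still detected by letting $\Lambda$ grow slowly with $T$. The estimation statement excludes even pointwise consistency.
\item[(iv)] The results assume Gaussian, fully observed functions, and known $s$, $L$ and $K$. The constant $C_{0}$ has not been optimized. Discrete noisy observation, as in \cite{RMC2}, and the exact constant for $k\geq1$ are not treated here.
\end{itemize}

\section*{Appendix. Proof of the results}
\appendix

\section{Proofs for Section \ref{geo}}

\subsection{Proof of Lemma \ref{mult}}\label{pmult}

The argument is the usual domination by a positive heat kernel. Let $p_{t}$ be the heat kernel, and let $\chi_{\sigma}$ be the character of $E_{\sigma}$. Then $\tr(U_{g}e^{-t\Delta})=\int_{\MM}p_{t}(g^{-1}x,x)dx>0$ and $|\chi_{\sigma}|\leq d_{\sigma}$. Real irreducible characters are orthogonal, with squared norm at least one. Therefore,
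\[
e^{-t\Lambda^{2}}m_{\sigma}(\Lambda)\leq\int_{G}\chi_{\sigma}(g)\tr(U_{g}e^{-t\Delta})dg\leq d_{\sigma}\int_{G}\tr(U_{g}e^{-t\Delta})dg .
\]
The last integral is the trace of $e^{-t\Delta}$ on invariant functions. By (\ref{weyl}), it is at most $Ct^{-k/2}$ for $t\leq1$, and we take $t=\Lambda^{-2}$. If $k=0$, this trace equals one, and we let $t\to0$. \qed

\subsection{Proof of Theorem \ref{geom}}\label{pgeom}

Let $k\geq1$. Then $\kappa\geq m_{\mathbf 1}(\Lambda)\asymp\Lambda^{k}$. For $c=C\Lambda^{k}+\log\dim\HH_{\Lambda}$, Lemma \ref{mult} bounds each term of (\ref{kappa}) by $1/\dim\HH_{\Lambda}$, so $\kappa\leq c$. Weyl's law gives $\log\dim\HH_{\Lambda}=\mathcal O(\log\Lambda)$. Thus $\kappa\asymp\Lambda^{k}$.

Now let $k=0$. The identity component $G_{0}$ is transitive, because $\MM$ is connected. Its commutator group $G'=[G_{0},G_{0}]$ is compact, connected, semisimple (possibly trivial) and normal in $G$. The quotient $G_{0}/G'$ is a torus.

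\emph{Topology.} Let $G_{x}$ be the stabilizer of a point in $G_{0}$. The map $\MM=G_{0}/G_{x}\to G_{0}/(G'G_{x})$ is a fibre bundle over a torus, of dimension $r$ say. Its fibres are the $G'$--orbits. The fibre $G'/(G'\cap G_{x})$ is connected. It has finite fundamental group, since $\pi_{1}(G')$ is finite by Weyl's theorem and $G'\cap G_{x}$ has finitely many components. By the homotopy exact sequence, $\pi_{1}(\MM)$ maps onto $\mathbb Z^{r}$ with finite kernel. Hence
\[
\dim(\MM/G')=r=b_{1},
\]
and $\pi_{1}(\MM)$ is finite exactly when $b_{1}=0$.

\emph{Upper bound.} Let $n$ be the rank of $G'$. A complex irreducible representation whose highest weight has coordinates $(\lambda_{1},\dots,\lambda_{n})$ has dimension at least $1+\max_{i}\lambda_{i}$. A real irreducible representation is determined by any irreducible constituent of its complexification. Thus $G'$ has at most $d^{n}$ real irreducible representations of dimension at most $d$. By Lemma \ref{mult} applied to $G'$, their blocks in $\HH_{\Lambda}$ have total dimension at most $Cd^{n+2}\Lambda^{b_{1}}$. Every $G$--irreducible subspace of dimension $d$ lies in the sum of these blocks. Consequently,
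\[
\#\{\sigma:\ d_{\sigma}=d\}\leq Cd^{n+1}\Lambda^{b_{1}} .
\]
A real one--dimensional representation is trivial on $G_{0}$, so only the constants have $d_{\sigma}=1$. Using $m_{\sigma}\leq d_{\sigma}$, we obtain, for $c\geq2$,
\[
\sum_{\sigma}e^{m_{\sigma}-cd_{\sigma}}\leq e^{1-c}+C\Lambda^{b_{1}}\sum_{d\geq2}d^{n+1}e^{-(c-1)d}\leq e^{-1}+C'\Lambda^{b_{1}}e^{-2c}.
\]
Hence $\kappa\leq\frac12b_{1}\log\Lambda+\mathcal O(1)$.

\emph{Lower bound.} By (\ref{weyl}) applied to $G'$, the $G'$--invariant functions in $\HH_{\Lambda}$ form a space of dimension $\asymp\Lambda^{b_{1}}$. This space is preserved by $G$, and $G_{0}$ acts on it through a torus. Its $G$--irreducible subspaces therefore have dimension at most $d_{*}=2[G:G_{0}]$. Each type occupies at most $m_{\sigma}d_{\sigma}\leq d_{*}^{2}$ dimensions, so at least $c\Lambda^{b_{1}}$ types occur. From (\ref{kappa}), $c\Lambda^{b_{1}}e^{-\kappa d_{*}}\leq1$. That is, $\kappa\geq(b_{1}/d_{*})\log\Lambda-\mathcal O(1)$.

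Together with $\kappa\geq1$, this proves the first assertion. For connected $G$ we have $d_{*}=2$, which gives (\ref{betti}). The last assertion follows from $\kappa(\Lambda)\uparrow\kappa(\infty)$. \qed

\section{Proofs for Section \ref{bias}}

We use the following standard bound (see the proof of Lemma 1 in \cite{LM}). Let $\zeta$ be a standard Gaussian vector, let $B$ be symmetric, and put $Z=\zeta^{\top}B\zeta-\tr B$. Then $\log Ee^{tZ}\leq t^{2}\|B\|_{2}^{2}/(1-2|t|\|B\|)$ for $2|t|\|B\|<1$, and consequently
\begin{equation}\label{LM}
P\big(|Z|>2\|B\|_{2}\sqrt y+2\|B\|y\big)\leq2e^{-y},\qquad y>0 .
\end{equation}
By Jensen's inequality, the bound on $Ee^{tZ}$, and hence (\ref{LM}), also holds for any average of variables distributed as $Z$.

\subsection{Proof of Lemma \ref{filter}}\label{pfilter}

Poisson summation gives $\ell^{-1}\sum_{t}\phi(t/\ell)e^{-itx/\ell}=\sum_{n\in\mathbb Z}\widehat\phi(x+2\pi\ell n)$. Hence the lag $j$ covariance of the filtered series is $\int e^{ijx}w_{\ell}(x)f_{v}(x/\ell)dx$, where
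\[
w_{\ell}(x)=|2\sin(x/2)|^{2q}\Big|\sum_{n}\widehat\phi(x+2\pi\ell n)\Big|^{2}\,\mathbf 1_{\{|x|\leq\pi\ell\}} .
\]
The function $\widehat\phi$ decreases rapidly. On $|x|\leq\pi\ell$, the terms with $n\neq0$ thus add up to $\mathcal O(\ell^{-r})$ for every $r$. It follows that, for every $r>0$,
\begin{equation}\label{wl}
w_{\ell}(x)+\ell^{s}|w_{\ell}(x)-w(x)|\leq C_{r}\min(|x|^{2q},|x|^{-r}),\qquad x\in\mathbb R .
\end{equation}
Put $\chi(x)=\max(|x|^{K},|x|^{-K})$. The ratio $p(|x|/\ell)/p(1/\ell)$ lies between $1/\chi(x)$ and $\chi(x)$. In particular, $\nu_{\ell}\geq c\,p(1/\ell)$. Also $|f_{v}(\omega)/p(|\omega|)-1|\leq C|\omega|^{s}$ on $[-\pi,\pi]$. The variance therefore differs from $\nu_{\ell}$ by at most
\[
p(1/\ell)\int\big(C|x/\ell|^{s}w_{\ell}(x)+|w_{\ell}(x)-w(x)|\big)\chi(x)dx\leq C\ell^{-s}\nu_{\ell},
\]
by (\ref{wl}) and $2q\geq K$. The spectral density is the $2\pi$--periodization of $w_{\ell}(x)f_{v}(x/\ell)$. This function is at most $Cp(1/\ell)/(1+x^{2})$, which gives the second assertion. \qed

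\subsection{Proof of Lemma \ref{net}}\label{pnet}

A real invariant self--adjoint operator on $E_{\sigma}$ is scalar, because its eigenspaces are invariant.

(i) The operator $\int_{G}(J^{*}U_{g}y)\otimes(J^{*}U_{g}y)dg$ is of this kind and has trace $\|J^{*}y\|^{2}$, which proves the identity. The matrix $\Phi=J^{*}\F_{\omega}J$ and its complex conjugate are nonnegative. Their sum is real, symmetric and invariant, so it equals $2f_{v}(\omega)I$.

(ii) Let $W=\{Je_{\sigma}:\ J\in\operatorname{Hom}_{G}(E_{\sigma},\HH^{\sigma})\}$. The commutant of $E_{\sigma}$ is a real division algebra, so $\dim W\leq4m_{\sigma}$. Each $J^{*}J$ is scalar, so the unit vectors of $W$ are elementary. Every invariant operator preserves $W$. Each eigenspace of $B'=V^{-1/2}BV^{-1/2}$ contains a copy of $E_{\sigma}$, and therefore a nonzero vector of $W$. Thus $\|B'\|=\|B'|_{W}\|$.

Choose an $\varepsilon$--net of the unit sphere of $W$ with at most $(3/\varepsilon)^{4m_{\sigma}}$ points $u$. Then $\|B'|_{W}\|\leq(1-2\varepsilon)^{-1}\max_{u}|\ip{B'u}{u}|$. The normalized vectors $V^{-1/2}u$ form the required set. \qed

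\subsection{Proof of Proposition \ref{dev}}\label{pdev}

We treat the scale $\ell$, with failure probability $2e^{-z}$. The scale $2\ell$ is identical. For large $C_{0}$, the condition $\delta\leq1$ implies $N\geq T/(2\ell)\geq\kappa+z$.

(i) For $v\neq0$, let $y=x^{-\A/2}v$ and $p(x)=\ip{\M y}{y}$. Then $xp'(x)=-\ip{\M\A y}{y}$. By (\ref{model}) and (\ref{comp}), Lemma \ref{filter} applies, with $\nu_{\ell}=\ip{\V_{\ell}v}{v}$.

Let $v=Je_{\sigma}$ be elementary. By Lemma \ref{net}(i),
\[
\ip{\hV_{\ell}v}{v}=\frac1{Nd_{\sigma}}\sum_{j}\|J^{*}Y_{j}^{(\ell)}\|^{2},
\]
and by invariance its mean is $\operatorname{Var}\ip{Y_{j}^{(\ell)}}{v}$. The covariance matrix of the $Nd_{\sigma}$ Gaussian coordinates has norm at most $2\pi$ times the supremum of the norm of the spectral density matrix of $J^{*}Y^{(\ell)}$. By Lemmas \ref{filter} and \ref{net}(i), this is at most $C\nu_{\ell}$. Apply (\ref{LM}) with $y=11\kappa d_{\sigma}+z$. Outside an event of probability $2e^{-y}$,
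\[
\frac{|\ip{(\hV_{\ell}-\V_{\ell})v}{v}|}{\ip{\V_{\ell}v}{v}}\leq C\Big(\ell^{-s}+\sqrt{\frac{\kappa+z}{N}}+\frac{\kappa+z}{N}\Big)\leq\frac\delta4 .
\]
Use Lemma \ref{net}(ii) with $V=\V_{\ell}$ and $\varepsilon=1/4$. The net has at most $12^{4m_{\sigma}}\leq e^{10\kappa d_{\sigma}}$ points. By (\ref{kappa}), the total failure probability is at most $2e^{-z}\sum_{\sigma}e^{-\kappa d_{\sigma}}\leq2e^{-z}$. On the complementary event, $(1-\delta/2)\V_{\ell}\leq\hV_{\ell}\leq(1+\delta/2)\V_{\ell}$ on every block, and hence on $\HH$. Finally, $1-\delta/2\geq e^{-\delta}$ for $\delta\leq1$.

(ii) Apply Lemma \ref{filter} with $p(x)=cx^{-\alpha}$, which gives $\nu_{\ell}=c_{v}\ell^{\alpha}$. By invariance, $\ip{\hV_{\ell}v}{v}$ is an average over $g$ of variables distributed as $N^{-1}\sum_{j}\ip{Y_{j}^{(\ell)}}{v}^{2}$. The averaged form of (\ref{LM}), with $y=z$, gives the same relative error bound. \qed

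\section{Proofs for Section \ref{test}}

\subsection{Proof of Theorems \ref{thtest} and \ref{thest}}\label{pupper}

We work on the events of Proposition \ref{dev}. Under $H_{0}$, $\V_{2\ell}=\V_{\ell}$, so $\hV_{2\ell}\leq e^{2\delta}\hV_{\ell}$ and $\mathcal S_{\ell}\leq2\delta/\log2<3\delta$. Under $H_{1}(\rho)$, part (ii) gives $\mathcal S_{\ell}\geq\alpha-3\delta>3\delta$. This proves Theorem \ref{thtest}.

For Theorem \ref{thest}, fix a block, and put $B=2^{\A/2}$. Let $\widehat B$ be the positive definite matrix in brackets in (\ref{est}). Then $B\V_{\ell}B=\V_{2\ell}$ and $\widehat B\hV_{\ell}\widehat B=\hV_{2\ell}$. If $\widehat Bv=\lambda Bv$ with $v\neq0$, then $\lambda>0$ and
\[
\lambda^{2}=\frac{\ip{\hV_{2\ell}v}{v}}{\ip{\hV_{\ell}Bv}{Bv}}
=\frac{\ip{\hV_{2\ell}v}{v}}{\ip{\V_{2\ell}v}{v}}\cdot\frac{\ip{\V_{\ell}Bv}{Bv}}{\ip{\hV_{\ell}Bv}{Bv}}\in[e^{-2\delta},e^{2\delta}].
\]
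Thus $e^{-\delta}B\leq\widehat B\leq e^{\delta}B$. The logarithm is operator monotone (see \cite{Bh}), so $\|\log\widehat B-\log B\|\leq\delta$ on every block. Hence (\ref{est}) defines a bounded operator, and $\|\widehat{\A}_{\ell}-\A\|\leq2\delta/\log2<3\delta$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}

The upper bounds follow from Theorems \ref{thtest} and \ref{thest} and (\ref{rate}), with $z=\log(8/\eta)$.

For the lower bounds we may take $\Lambda<\infty$. Indeed, any of the laws below extends to $L^{2}(\MM)$ by adding an independent i.i.d.\ sequence with covariance $e^{-\Delta}$ on $\HH_{\Lambda}^{\perp}$, and $\kappa(\Lambda)\uparrow\kappa(\infty)$. Put
\[
\theta=T\rho^{2+1/s}/\kappa .
\]
We show that, for small $\theta$, there are mixtures of laws in $H_{0}$ and in $H_{1}(\rho)$ at total variation distance less than $1-\eta$. All the alternatives will satisfy Assumption I with $\|\A\|=\rho$. The bound then covers estimation too, through the test $\|\widehat{\A}\|\geq\rho/2$.

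We use the following consequence of the Cauchy--Schwarz inequality. If $P,Q$ are probability measures and $Q'\leq Q$ is a measure of mass at least $1-\varepsilon$, then
\begin{equation}\label{sm}
\int(dQ'/dP)^{2}dP\leq1+\varepsilon\quad\Longrightarrow\quad d_{TV}(P,Q)\leq\varepsilon+\sqrt{3\varepsilon}.
\end{equation}
Fix $\varepsilon>0$ with $\varepsilon+\sqrt{3\varepsilon}<1-\eta$.

\emph{The laws.} Under $P$, the $X_{t}$ are i.i.d.\ standard Gaussian vectors of $\HH$. Put
\[
h=(\rho/(sL))^{1/s},\qquad\gamma(\omega)=\big((h/|\omega|)^{\rho}-1\big)_{+}.
\]
For an isometry $J:E_{\sigma}\to\HH^{\sigma}$ commuting with $G$, let $Q_{J}$ be the law obtained by adding $J\xi_{t}$ to $X_{t}$. Here $\xi$ is independent of $X$, and has $d_{\sigma}$ independent Gaussian coordinate series with spectral density $\gamma/2\pi$. We have $1+\gamma(\omega)=(h/|\omega|)^{\rho}e^{u(\omega)}$, where
\[
0\leq u(\omega)=\rho\log_{+}(|\omega|/h)\leq\rho|\omega|^{s}/(sh^{s})=L|\omega|^{s}.
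\]
Thus $Q_{J}$ belongs to $H_{1}(\rho)$. It satisfies Assumption I with $\A=\rho JJ^{*}$ and $2\pi\M=I+(h^{\rho}-1)JJ^{*}$.

Let $D$ be the $T\times T$ covariance matrix of one coordinate of $\xi$. By Parseval's identity and direct integration,
\begin{align*}
\|D\|_{2}^{2}&\leq\frac{T}{2\pi}\int\gamma^{2}\leq\frac{2Th\rho^{2}}{\pi(1-\rho)(1-2\rho)}\leq C\theta\kappa&&\text{if }\rho\leq1/4,\\
\tr D&=\frac{T}{2\pi}\int\gamma\leq\frac{Th\rho}{\pi(1-\rho)}\leq C\theta\kappa&&\text{if }1/4<\rho\leq\bar\rho .
\end{align*}
Put $a=C\theta\kappa/\varepsilon$, and regard $\xi$ as a vector of $\mathbb R^{T}\otimes E_{\sigma}$. Let $\Omega$ be the set $\{\ip{(D\otimes I)\xi}{\xi}\leq ad_{\sigma}\}$ in the first case, and $\{\|\xi\|^{2}\leq ad_{\sigma}\}$ in the second. By Markov's inequality, $\xi\in\Omega$ with probability at least $1-\varepsilon$. For an independent copy $\xi'$,
\begin{equation}\label{overlap}
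E\big[\mathbf 1_{\Omega}(\xi)\mathbf 1_{\Omega}(\xi')e^{r\ip{\xi}{\xi'}}\big]\leq e^{ad_{\sigma}r^{2}} .
\end{equation}
In the first case this holds for all real $r$, by dropping the second indicator and integrating over $\xi'$. In the second case it holds for $r=1$, by the Cauchy--Schwarz inequality.

In Cases 1 and 2 below, $Q$ is a mixture of the $Q_{J}$, and $Q'$ is the part of it with $\xi\in\Omega$. Recall that the likelihood ratios of two shifts $y,y'$ of a standard Gaussian vector have inner product $e^{\ip{y}{y'}}$ in $L^{2}(P)$.

\emph{Case 1: $m_{\sigma}<\kappa d_{\sigma}/2$ for every $\sigma$.} The numbers $p_{\sigma}=e^{m_{\sigma}-\kappa d_{\sigma}}\leq e^{-\kappa d_{\sigma}/2}$ add up to one. Fix one $J_{\sigma}$ for each $\sigma$, and let $Q=\sum p_{\sigma}Q_{J_{\sigma}}$. Different blocks are orthogonal. Hence, for $a\leq\kappa/4$, (\ref{overlap}) gives
\[
\int\Big(\frac{dQ'}{dP}\Big)^{2}dP\leq1+\sum_{\sigma}p_{\sigma}^{2}(e^{ad_{\sigma}}-1)\leq1+\sup_{d\geq1}ad\,e^{-\kappa d/4}\leq1+\frac{4a}{\kappa}.
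\]
For small $\theta$, (\ref{sm}) applies.

\emph{Case 2: $m_{\sigma}\geq\kappa d_{\sigma}/2$ for some $\sigma$, and $\rho\leq1/4$.} Write $m=m_{\sigma}$, $d=d_{\sigma}$ and $\HH^{\sigma}=\mathbb R^{m}\otimes E_{\sigma}$. Take $Jy=u\otimes y$, with $u$ uniform on $\{\pm m^{-1/2}\}^{m}$. For an independent copy $u'$, $Ee^{t\ip{u}{u'}}\leq e^{t^{2}/(2m)}$. Integrating this bound over a Gaussian $t$, and using (\ref{overlap}), we get
\[
\int\Big(\frac{dQ'}{dP}\Big)^{2}dP\leq Ee^{ad\ip{u}{u'}^{2}}\leq(1-2ad/m)^{-1/2}\leq(1-4a/\kappa)^{-1/2}.
\]
Again (\ref{sm}) applies for small $\theta$.

\emph{Case 3: as in Case 2, but $\rho>1/4$.} For small $\theta$ we have $T<\kappa/2$, and so $m>Td$. Take $u$ uniform on the unit sphere of $\mathbb R^{m}$. Under both $P$ and $Q_{J}$, multiply the component of the series in the range of $J$ by a number $t>0$. Given $u$, this changes only the short memory factor by a constant on that range, and it preserves the hypotheses and Assumption I.

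The components outside $\HH^{\sigma}$ are independent of the rest, and have the same law under both mixtures. The component in $\HH^{\sigma}$ is an $m\times Td$ matrix whose law is invariant under left multiplication by $O(m)$, so its Gram matrix is sufficient. That Gram matrix is distributed as $W+t^{2}\zeta\zeta^{\top}$. Here $W$ is standard Wishart with $m-1\geq Td$ degrees of freedom, $\zeta$ is independent of $W$, and only the law of $\zeta$ depends on the hypothesis. Since $W$ has a Lebesgue density, continuity of translations in $L^{1}$ shows that both Gram laws tend to the law of $W$ in total variation as $t\to0$.

This proves the lower bounds. Formula (\ref{law}) follows from Theorem \ref{geom}. \qed

\subsection{Proof of Corollary \ref{dich}}\label{pdich}

Part (i) follows from Theorems \ref{geom} and \ref{main}. In case (ii), they give $T_{\rm test}=\infty$ for every $\eta<1$. Thus every test has risk at least one, which is the first assertion.

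By Appendix \ref{pgeom}, $L^{2}(\MM)$ then contains infinitely many mutually orthogonal invariant subspaces $W_{n}$ of a common finite dimension. They consist of $G$--invariant functions if $k\geq1$, and of $G'$--invariant functions if $k=0$. Let $\F_{\omega}=2^{-n}|\omega|^{-\alpha_{n}}I$ on $W_{n}$. On the orthogonal complement of all the $W_{n}$, let $\F_{\omega}$ be $|\omega|^{-a}$ times the compression of $e^{-\Delta}$. Draw the $\alpha_{n}$ independently and uniformly from $\{a,b\}$. All these laws satisfy Assumption I.

Fix $T$. Given the sample, the $\alpha_{n}$ are independent. Their posterior probabilities of being equal to $a$ are i.i.d.\ variables with values in $(0,1)$. Hence the posterior law of $(\alpha_{n})$ almost surely has no atoms. Distinct sequences give operators at distance $b-a$, so an open ball of radius $(b-a)/2$ contains at most one of them. The event $\|\widetilde{\A}_{T}-\A\|<(b-a)/2$ therefore has joint probability zero. A union over $T$ and Fubini's theorem finish the proof. \qed

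\subsection{Proof of Theorem \ref{exact}}\label{pexact}

Here $m_{\sigma}\leq d_{\sigma}$ and $\kappa\to\infty$.

\emph{Step 1: the optimal window.} The integral in (\ref{Is}) is a positive, convex and differentiable function of $a$, which tends to infinity as $|a|\to\infty$. For a minimizer $a_{*}$, put
\[
\psi_{*}(x)=\operatorname{sgn}(a_{*}-\log|x|)\big(|a_{*}-\log|x||-|x|^{s}\big)_{+} .
\]
This function is even, compactly supported and bounded below, with a logarithmic singularity at zero. The first order condition and the definition give
\begin{equation}\label{dual}
\int\psi_{*}=0,\qquad\int\psi_{*}\log\frac1{|x|}-\int|\psi_{*}||x|^{s}=\|\psi_{*}\|_{L^{2}}^{2}=2I_{s}.
\end{equation}
Set
\[
h=(\rho/2L)^{1/s},\qquad T_{0}=\frac{8\pi\kappa}{h\rho^{2}\|\psi_{*}\|_{L^{2}}^{2}}=\frac{4\pi(2L)^{1/s}\kappa}{I_{s}\,\rho^{2+1/s}},
\]
and let $T\sim\vartheta T_{0}$, with $\vartheta>0$ fixed. Note that $Th\asymp\kappa\rho^{-2}$. The minimal risk is nonincreasing in $T$. By (\ref{betti}), it suffices to show that it tends to one for $\vartheta<1$, and to zero for $\vartheta>1$.

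\emph{Step 2: a trace bound.} Let $\Tp(f)$ be the $T\times T$ matrix with entries $(2\pi)^{-1}\int e^{i(t-t')\omega}f(\omega)d\omega$, and let $F_{T}$ be the Fej\'er kernel with unit mass. As $\Tp(f)$ is the compression of a multiplication operator, $\Tp(f)^{2}\leq\Tp(f^{2})$ for real $f$, and $\Tp(f)^{-1}\leq\Tp(1/f)$ for positive $f$ (see \cite{Bh}). For symmetric $B$, the quantity $\tr[(\Sigma B)^{2}]$ is increasing in $\Sigma\geq0$, and it is at most $\tr(\Sigma^{2}B^{2})$. Hence, for even $f\geq0$ and even real $\varphi$ in $L^{2}$,
\begin{equation}\label{trace}
\tr\big[(\Tp(f)\Tp(\varphi))^{2}\big]\leq\tr\big[\Tp(f^{2})\Tp(\varphi^{2})\big]=\frac{T}{2\pi}\int(F_{T}*f^{2})\,\varphi^{2}.
\end{equation}
If $|\log f|\leq L|\omega|^{s}$ and $\varphi$ is supported in $[-Ch,Ch]$, then $F_{T}*f^{2}\to1$ uniformly on the support of $\varphi$. The right--hand side is then $(1+o(1))T\|\varphi\|_{L^{2}}^{2}/2\pi$.

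\emph{Step 3: the case $\vartheta<1$.} Let $r(x)=a_{*}-\log|x|-\psi_{*}(x)$, so that $|r(x)|\leq|x|^{s}$. Put
\[
f_{0}(\omega)=e^{\rho r(\omega/h)/2},\qquad f_{1}(\omega)=f_{0}(\omega)e^{\rho\psi_{*}(\omega/h)}=(e^{a_{*}}h/|\omega|)^{\rho}e^{-\rho r(\omega/h)/2}.
\]
By the choice of $h$, $|\log f_{0}|\leq L|\omega|^{s}$ and $f_{1}\in\mathcal D(\rho)$. Let $P$ have spectral density operator $f_{0}I/2\pi$. Let $Q_{\sigma}$ be obtained by replacing $f_{0}$ with $f_{1}$ on one copy of $E_{\sigma}$. These laws belong to $H_{0}$ and $H_{1}(\rho)$, respectively.

We have $f_{1}\geq(1-o(1))f_{0}$. By dominated convergence, $\|f_{1}-f_{0}\|_{L^{2}}^{2}\sim h\rho^{2}\|\psi_{*}\|_{L^{2}}^{2}$. By Step 2 with $f=1/f_{0}$, the eigenvalues $\lambda_{i}$ of $\Tp(f_{0})^{-1}\Tp(f_{1}-f_{0})$ satisfy
\[
\min_{i}\lambda_{i}\geq-o(1),\qquad\sum_{i}\lambda_{i}^{2}\leq(4\vartheta+o(1))\kappa .
\]
Let $R_{\sigma}=dQ_{\sigma}/dP$. Under $Q_{\sigma}$, the variable $\log R_{\sigma}$ has mean
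\[
\frac{d_{\sigma}}2\sum_{i}\big(\lambda_{i}-\log(1+\lambda_{i})\big)\leq(\vartheta+o(1))\kappa d_{\sigma},
\]
and variance $\frac12d_{\sigma}\sum_{i}\lambda_{i}^{2}=\mathcal O(\kappa d_{\sigma})$. Fix $\vartheta'\in(\vartheta,1)$. By Chebyshev's inequality, $Q_{\sigma}(R_{\sigma}>e^{\vartheta'\kappa d_{\sigma}})=\mathcal O(1/\kappa)$, uniformly in $\sigma$.

Mix the $Q_{\sigma}$ with the weights $p_{\sigma}=e^{m_{\sigma}-\kappa d_{\sigma}}\leq e^{-(\kappa-1)d_{\sigma}}$, and obtain $Q'$ by restricting each $Q_{\sigma}$ to $\{R_{\sigma}\leq e^{\vartheta'\kappa d_{\sigma}}\}$. The $R_{\sigma}$ are independent under $P$, so eventually
\[
\int\Big(\frac{dQ'}{dP}\Big)^{2}dP\leq1+\sum_{\sigma}p_{\sigma}^{2}e^{\vartheta'\kappa d_{\sigma}}\leq1+e^{1-(1-\vartheta')\kappa}\to1 .
\]
By (\ref{sm}), the minimal risk tends to one.

\emph{Step 4: a test for $\vartheta>1$.} Theorem \ref{thtest} with $z=\kappa$, together with (\ref{rate}), gives a test with vanishing errors against all $\alpha\geq C_{1}\rho$, for some constant $C_{1}$. We reject if either that test or the following one rejects. It remains to treat $\alpha\in[\rho,C_{1}\rho]$.

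For even real $\psi\in C_{c}^{\infty}(\mathbb R)$ with $\int\psi=0$, put
\[
\mu=\int\psi\log\frac1{|x|},\qquad\beta=\int|\psi||x|^{s},\qquad\nu=\vartheta^{-1/2}\|\psi\|_{L^{2}}\|\psi_{*}\|_{L^{2}} .
\]
Approximate $\psi_{*}$ in $L^{2}$ on a fixed compact interval. By (\ref{dual}), we can fix $\psi$ with $\mu-\beta>\nu$. Then fix $\tau$ and $\varepsilon\in(0,1/2)$ such that
\begin{equation}\label{tau}
\frac\beta2+\frac{\nu}{1-2\varepsilon}<\tau<\mu-\frac\beta2 .
\end{equation}
Take an even real $\psi_{0}\in C_{c}^{\infty}(\mathbb R)$ with $\int\psi_{0}=1$, and let $\varphi(\omega)=h^{-1}(\psi-\rho\tau\psi_{0})(\omega/h)$. The group average of the periodogram operator, integrated against $\varphi$, is
\[
\mathcal Q=\frac1T\sum_{t,t'}\Tp(\varphi)_{tt'}\int_{G}(U_{g}X_{t})\otimes(U_{g}X_{t'})\,dg .
\]
Reject if $\mathcal Q$ has a positive eigenvalue.

\emph{Step 5: the mean.} Let $f_{v}\in\mathcal D(\alpha)$ with $0\leq\alpha\leq C_{1}\rho\leq1/4$. Write $f_{v}(\omega)=c(h/|\omega|)^{\alpha}e^{u(\omega)}$, where $|u(hx)|\leq\rho|x|^{s}/2$. Then
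\begin{equation}\label{env}
f_{v}(\omega)\leq Cc\big(1+(h/|\omega|)^{1/4}\mathbf 1_{\{|\omega|\leq h\}}\big).
\end{equation}
We have $E\ip{\mathcal Qv}{v}=\int(F_{T}*\varphi)f_{v}$. By Minkowski's inequality and the smoothness of $\psi$ and $\psi_{0}$,
\[
\|F_{T}*\varphi-\varphi\|_{L^{1}}+h^{1/2}\|F_{T}*\varphi-\varphi\|_{L^{2}}\leq C\int F_{T}(y)\min(1,|y|/h)dy\leq\frac{C}{\sqrt{Th}}=o(\rho).
\]
By (\ref{env}), replacing $F_{T}*\varphi$ with $\varphi$ changes the mean by $c\cdot o(\rho)$. Next, expand $|x|^{-\alpha}e^{u(hx)}$ to first order, and use $\int\psi=0$. This gives
\[
c^{-1}\int\varphi f_{v}=\alpha\mu-\rho\tau+\int\psi(x)u(hx)dx+\mathcal O(\rho^{2}).
\]
Hence, uniformly over such $f_{v}$,
\begin{equation}\label{mean}
\big|c^{-1}E\ip{\mathcal Qv}{v}-(\alpha\mu-\rho\tau)\big|\leq\rho\,(\beta/2+o(1)).
\end{equation}

\emph{Step 6: the size.} Under $H_{0}$, let $v=Je_{\sigma}$ be elementary, and put $c=\ip{\M v}{v}$, so that $J^{*}\M J=cI$. The vector $Z=(J^{*}X_{t})_{t<T}$ has covariance $\Sigma\leq2\pi c\,\Tp(e^{L|\omega|^{s}})\otimes I$. By Lemma \ref{net}(i) and polarization, $\ip{\mathcal Qv}{v}=Z^{\top}(\Tp(\varphi)\otimes I)Z/(Td_{\sigma})$. By Step 2, the matrix $B=\Sigma^{1/2}(\Tp(\varphi)\otimes I)\Sigma^{1/2}/(Td_{\sigma})$ satisfies
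\[
\|B\|_{2}^{2}\leq(1+o(1))\frac{2\pi c^{2}\|\psi\|_{L^{2}}^{2}}{Thd_{\sigma}},\qquad\|B\|\leq\frac{Cc}{Thd_{\sigma}} .
\]
With $y=(\kappa+\sqrt\kappa)d_{\sigma}$, the deviation in (\ref{LM}) is at most $c\rho(\nu+o(1))$, uniformly in $\sigma$ and $v$. Apply Lemma \ref{net}(ii) to $\mathcal Q-E\mathcal Q$, with $V=\M$. Since $m_{\sigma}\leq d_{\sigma}$, the total failure probability is eventually at most
\[
2\sum_{\sigma}(3/\varepsilon)^{4d_{\sigma}}e^{-(\kappa+\sqrt\kappa)d_{\sigma}}\leq2(3/\varepsilon)^{4}e^{-\sqrt\kappa}\to0 .
\]
Outside this event, (\ref{mean}) with $\alpha=0$ gives
\[
\mathcal Q\leq\rho\Big(\frac\beta2-\tau+\frac{\nu}{1-2\varepsilon}+o(1)\Big)\M ,
\]
which is eventually negative by (\ref{tau}). Thus the size tends to zero.

\emph{Step 7: the power.} Let $f_{v}\in\mathcal D(\alpha)$ with $\rho\leq\alpha\leq C_{1}\rho$. As $\mu>0$, (\ref{tau}) and (\ref{mean}) give $E\ip{\mathcal Qv}{v}\geq c_{1}c\rho$ eventually, for a fixed $c_{1}>0$. Averaging over $G$ does not increase the variance. Hence, by (\ref{trace}) and (\ref{env}),
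\[
\operatorname{Var}\ip{\mathcal Qv}{v}\leq\frac CT\int(F_{T}*\varphi^{2})f_{v}^{2}\leq\frac{Cc^{2}}{T}\big(\|\varphi\|_{L^{2}}^{2}+h\|\varphi\|_{\infty}^{2}\big)\leq\frac{Cc^{2}}{Th}\leq\frac{Cc^{2}\rho^{2}}{\kappa}.
\]
By Chebyshev's inequality, $\ip{\mathcal Qv}{v}>0$ with probability $1-\mathcal O(1/\kappa)$, uniformly. The risk therefore tends to zero. \qed

\begin{thebibliography}{99}\small
\bibitem{AD} P. Abry and G. Didier (2018). Wavelet estimation for operator fractional Brownian motion. \emph{Bernoulli} 24, 895--928.
\bibitem{AV} P. Abry and D. Veitch (1998). Wavelet analysis of long-range-dependent traffic. \emph{IEEE Trans. Inform. Theory} 44, 2--15.
\bibitem{Bh} R. Bhatia (2007). \emph{Positive Definite Matrices}. Princeton University Press.
\bibitem{BH} J. Br\"uning and E. Heintze (1979). Representations of compact Lie groups and elliptic operators. \emph{Invent. Math.} 50, 169--203.
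\bibitem{CM} A. Caponera and D. Marinucci (2021). Asymptotics for spherical functional autoregressions. \emph{Ann. Statist.} 49, 346--369.
\bibitem{Don} H. Donnelly (1978). $G$-spaces, the asymptotic splitting of $L^{2}(M)$ into irreducibles. \emph{Math. Ann.} 237, 23--40.
\bibitem{Do} D.L. Donoho (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem{DRZ} M.-C. D\"uker, M.D. Ruiz-Medina and P. Zoubouloglou (2026). A Dobrushin--Major--Taqqu theorem for Hilbert space-valued random variables. arXiv:2611.06011.
\bibitem{DR} A. Durand and F. Roueff (2020). Hilbert valued fractionally integrated autoregressive moving average processes with long memory operators. arXiv:2010.04399.
\bibitem{GRS} L. Giraitis, P.M. Robinson and A. Samarov (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18, 49--60.
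\bibitem{IS} Yu.I. Ingster and I.A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{LM} B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem{LT} O.V. Lepski and A.B. Tsybakov (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probab. Theory Related Fields} 117, 17--48.
\bibitem{LRS} D. Li, P.M. Robinson and H.L. Shang (2020). Long-range dependent curve time series. \emph{J. Amer. Statist. Assoc.} 115, 957--971.
\bibitem{MP} D. Marinucci and G. Peccati (2011). \emph{Random Fields on the Sphere}. Cambridge University Press.
\bibitem{MPZ} V. Masarotto, V.M. Panaretos and Y. Zemel (2018). Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. arXiv:1801.01990.
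\bibitem{Ne} J. Nembe (2026). Equivariance, curvature and symmetry in functional covariance estimation. arXiv:2609.03042.
\bibitem{ORM} D.P. Ovalle-Mu\~noz and M.D. Ruiz-Medina (2022). LRD spectral analysis of multifractional functional time series on manifolds. arXiv:2212.06228.
\bibitem{PT} V.M. Panaretos and S. Tavakoli (2013). Fourier analysis of stationary time series in function space. \emph{Ann. Statist.} 41, 568--603.
\bibitem{RM} M.D. Ruiz-Medina (2019). Spectral analysis of long range dependence functional time series. arXiv:1912.07086.
\bibitem{RMC} M.D. Ruiz-Medina and R.M. Crujeiras (2024). Testing LRD in the spectral domain for functional time series in manifolds. arXiv:2411.07731.
\bibitem{RMC2} M.D. Ruiz-Medina and R.M. Crujeiras (2025). Long range dependence spectral testing from discretely observed functional time series in manifolds. arXiv:2511.00518.
\bibitem{SXS} W.-K. Seo, J. Xu and H.L. Shang (2026). Quantifying long-range dependence in object-valued time series. arXiv:2609.24153.
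\bibitem{SC} P. Shah and V. Chandrasekaran (2011). Group symmetry and covariance regularization. arXiv:1111.7061.
\bibitem{STW} I. Soloveychik, D. Trushin and A. Wiesel (2014). Group symmetric robust covariance estimation. arXiv:1412.2345.
\end{thebibliography}

\end{document}
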